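# LIST DECODING THE CHOW PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chow's Theorem says that a Boolean threshold function is determined by its $n+1$ Chow Parameters. The dependence is unstable: De, Diakonikolas, Feldman and Servedio showed that no polynomial relation holds between the error in the parameters and the error in the function. We ask *how many* essentially different threshold functions can be consistent with one approximate Chow Vector. The answer is small and independent of $n$:

> For every vector $\alpha$ and every $\delta>0$, there is a list of $(1/\delta)^{O(\log\log(1/\delta))}$ threshold functions such that each threshold function whose Chow Vector is within $\delta$ of $\alpha$ is $O(\delta)$-close to a member of the list.

The radius $O(\delta)$ and the exponent $O(\log\log(1/\delta))$ are both optimal up to constant factors. Such a list can be computed in time $\mathrm{poly}(n)\cdot2^{\mathrm{polylog}(1/\delta)}$. We derive three consequences for learning threshold functions under the uniform distribution:

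(i) With label noise of rate $1/4$, the sample complexity is $\Theta(n\log\log(1/\epsilon)/\epsilon)$.

(ii) $O(n^2/\epsilon^2)$ examples that each reveal one input bit suffice, given $\tilde O(1/\epsilon)$ ordinary examples.

(iii) Proper agnostic learning to error $O(\mathsf{opt}\sqrt{\log(1/\mathsf{opt})})+\epsilon$ takes time $\mathrm{poly}(n)\cdot2^{\mathrm{polylog}(1/\epsilon)}$.

**Key words.** Chow Parameters, threshold functions, list decoding, metric entropy, learning theory

**AMS subject classifications.** 06E30, 68Q32, 52A40, 94C10

## 1. Introduction.

We study how much of a threshold function can be recovered from inexact values of its low-degree Fourier coefficients. Inputs carry a constant coordinate $x_0=1$, so they range over $X=\{1\}\times\{-1,1\}^n\subset\mathbb R^N$, where $N=n+1$. Probabilities and expectations are uniform over $X$ unless marked otherwise.

**Definition 1.1.** *A* threshold function *is a function $f(x)=\mathrm{sgn}(w\cdot x)$ with $w\in\mathbb R^N$. The* Chow Vector *of $g:X\to\mathbb R$ is $\chi_g=\mathbf E[g(x)x]$, and its entries are the* Chow Parameters *of $g$. Boolean functions $f,g$ are* $\epsilon$-close *if $\mathrm{dist}(f,g)=\mathbf{Pr}[f\ne g]\le\epsilon$.*

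Chow [6] proved that a threshold function shares its Chow Vector with no other Boolean function. In applications this vector is sampled or is computed from corrupted labels. It is therefore known only up to some Euclidean error $\delta$.

### 1.1. Background on approximate Chow Parameters.

The first robust forms of Chow's Theorem [1, 12, 20] required a precision depending on $n$. O'Donnell and Servedio [18] removed this dependence. They proved that $\|\chi_f-\chi_g\|\le\delta$ implies $\mathrm{dist}(f,g)\le\tilde O(1/\sqrt{\log(1/\delta)})$ when $f$ is a threshold function. The strongest published bound we know is due to De, Diakonikolas, Feldman and Servedio. Call $g:X\to[-1,1]$ *bounded*, and write $\|g\|_1=\mathbf E|g|$.

**Theorem 1.2** ([8, Theorem 7]). *If $f$ is a threshold function, $g$ is bounded, and $\|\chi_f-\chi_g\|\le\delta$, then $\|f-g\|_1\le2^{-\Omega(\log^{1/3}(1/\delta))}$.*

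The same paper shows that the conclusion cannot be improved to $\delta^c$ for any constant $c>0$. Diakonikolas and Kane [10] extended robustness to polynomial threshold functions. Recent algorithms for learning with noise on the cube [3, 9] get around the instability by using much more of the data than its Chow Vector.

### 1.2. Reconstruction viewed as a list decoding problem.

The obstruction in [8] is a *pair* of distant functions with almost equal Chow Vectors. It leaves open whether a given vector is confused among a few functions or a great many.

**Definition 1.3.** *An* $(\alpha,\delta)$-list of radius $\epsilon$ *is a set of Boolean functions such that every threshold function $f$ with $\|\chi_f-\alpha\|\le\delta$ is $\epsilon$-close to one of them.*

This notion is suggested by the algorithms of [18], which produce candidates from $\alpha$ and then test them. Their candidates form a list of radius $\delta^{\Omega(1)}$ and size $2^{\mathrm{poly}(1/\delta)}$ (see [18, Theorems 7.4 and 10.1]). Theorem 1.2 gives a list of size one with a much larger radius. As far as we know, the best possible radius and size have not been studied. In particular, it was not known whether radius $O(\delta)$ is possible with any size independent of $n$. A similar question for mean estimation is studied in [5].

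### 1.3. Our results.

**Main Theorem.** *For every $\alpha\in\mathbb R^N$ and $0<\delta<1/4$ there is an $(\alpha,\delta)$-list of radius $O(\delta)$ consisting of $(1/\delta)^{O(\log\log(1/\delta))}$ threshold functions. A randomized algorithm $\mathcal A$, given $\alpha$ and $\delta$, outputs weights for such a list with probability at least $0.99$ in time $\mathrm{poly}(n)\cdot2^{\mathrm{polylog}(1/\delta)}$.*

All implied constants are absolute, and running times count operations on real numbers. Neither parameter of the list can be improved.

**Theorem 1.4.** *Let $\delta$ be sufficiently small and $n\ge2\log(1/\delta)$.*

*(i) For some $\alpha$, every $(\alpha,\delta)$-list of radius $\delta\log^{0.49}(1/\delta)$ has size $(1/\delta)^{\Omega(\log\log(1/\delta))}$.*

*(ii) For some $\alpha$, every $(\alpha,\delta)$-list of radius $\delta/8$ has size at least $n-\lceil\log(1/\delta)\rceil$.*

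Thus $\Theta(\log(1/\delta)\log\log(1/\delta))$ bits of advice are necessary and sufficient to make Chow's Theorem linearly stable. We do not claim that the running time of $\mathcal A$ is optimal.

### 1.4. Our approach.

Following [8], a *linear bounded function* (LBF) is a function $g_w(x)=\max(-1,\min(1,w\cdot x))$. We define the *softness* of a bounded function $g$ to be $s(g)=\mathbf E[1-g^2]$. Threshold functions are exactly the LBFs of softness zero.

**First ingredient: a small ball of Chow Vectors holds few distant functions.**

**Theorem 1.5.** *There is an absolute constant $C_0\ge100$ with the following property. Put $m=C_0\delta$. Let $\mathcal F$ be a set of LBFs, each with softness at most $m$ and Chow Vector within $\delta$ of $\alpha$. If $\|f-f'\|_1>22m$ for all distinct $f,f'\in\mathcal F$, then $|\mathcal F|\le(1/\delta)^{O(\log\log(1/\delta))}$.*

Taking a maximal separated set of threshold functions gives the existence part of the Main Theorem.

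To prove Theorem 1.5, we attach to each $f$ a set of vectors that can only be Chow Vectors of functions close to $f$. Near $\alpha$, this set contains a cylinder whose base has dimension $O(\log(1/\delta))$. The base may be extremely thin, but the integrality of the cube keeps its volume large. Different functions have cylinders in different directions, and we compare them all using one Gaussian measure.

**Second ingredient: a few guessed measurements locate $f$.** We grow a subspace $T$ and guess the projection of $\chi_f$ on $T$ to high precision. We then compute a function that is as soft as our information allows. If its softness is $O(\delta)$, it is close to $f$. Otherwise, low moments of its soft region reveal a direction that brings $T$ closer to a weight vector for $f$.

**The algorithm and related techniques.** Algorithm $\mathcal A$ repeats this procedure and discards near-duplicates. The first ingredient bounds the number of survivors.

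Diakonikolas, Kane and Manurangsi [11] guess projections of a Chow Vector to learn halfspaces with a margin. The closest relative of our second ingredient is the recent work of Diakonikolas, Iakovidis and Ma [9] on learning from labeled examples. They use an eigenspace of logarithmic dimension to approach a weight vector supplied by [8]. Our Lemma 4.1 is an $L_1$ counterpart of their second-moment estimate, and working in $L_1$ is what keeps our radius linear. Other borrowed ideas are credited where they appear.

### 1.5. Consequences in learning theory.

All three results below concern uniformly distributed inputs and success probability $2/3$.

**Theorem 1.6.** *Let $2^{-n/10}\le\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is an absolute constant. If labels are flipped independently with probability $1/4$, then $\Theta(n\log\log(1/\epsilon)/\epsilon)$ examples are necessary and sufficient to learn threshold functions to accuracy $\epsilon$.*

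This statement is information-theoretic. The best earlier upper bound we know is the general bound $O(n\log(1/\epsilon)/\epsilon)$ of [15]. Without noise, $O(n/\epsilon)$ examples suffice [13].

In the 1-RFA model (see [1]), an example reveals its label and one input bit chosen by the learner. The algorithm of [8] uses a number of such examples that is quasipolynomial in $1/\epsilon$. A few ordinary examples reduce this dependence to quadratic.

**Theorem 1.7.** *Threshold functions are properly learnable to accuracy $\epsilon$ in time $\mathrm{poly}(n)\cdot2^{\mathrm{polylog}(1/\epsilon)}$ from $O(n^2/\epsilon^2)$ 1-RFA examples and $O(\log(1/\epsilon)\log\log(1/\epsilon)/\epsilon)$ ordinary examples.*

**Theorem 1.8.** *Let $g$ be a Boolean function at distance $\mathsf{opt}$ from the threshold functions. From examples $(x,g(x))$ one can find a threshold function at distance $O(\mathsf{opt}\sqrt{\log(1/\mathsf{opt})})+\epsilon$ from $g$ in time $\mathrm{poly}(n)\cdot2^{\mathrm{polylog}(1/\epsilon)}$.*

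For comparison, the improper learner of [9] has error $O(\mathsf{opt}\log^5(1/\mathsf{opt}))+\epsilon$ but runs in fully polynomial time. That paper also describes a proper learner with error $\tilde O(\mathsf{opt})$ and quasipolynomial running time.

## 2. Preliminaries.

Logarithms written $\log$ are to base 2. The Main Theorem and Theorem 1.5 are trivial when $\delta$ exceeds a fixed constant, so we assume $\delta$ is sufficiently small. Throughout,
$$k=\lceil\log(1/\delta)\rceil,\qquad \eta=\delta/k,\qquad\gamma=1/(8k).$$
We write $P_W$ for orthogonal projection onto a subspace $W$ and $\mathrm{vol}_W$ for volume in $W$. In dimension zero, a point has volume 1 and the lattice has determinant 1.

### 2.1. Fourier analysis.

We need one standard inequality (see [17, Chapter 9]).

**Fact 2.1.** *If $\mathbf E|h|\le1$ and $|h|\le2^t$ with $t\ge2$, then $\sum_{|S|\le r}\hat h(S)^2\le4t^r$. In particular, $\|\chi_h\|\le2\sqrt t$.*

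*Proof.* Let $q$ be the part of $h$ of degree at most $r$. Hölder's inequality and hypercontractivity give $\|q\|_2^2=\mathbf E[hq]\le\|h\|_{t/(t-1)}\|q\|_t\le2t^{r/2}\|q\|_2$. □

### 2.2. Mathematical tools.

The next three bounds are usually stated on $\{-1,1\}^N$. The events are invariant under $x\mapsto-x$, so the bounds also hold on $X$.

**Fact 2.2.** *(i) (Odlyzko [16].) If a subspace $V$ has codimension $j$, then $\mathbf{Pr}[x\in V]\le2^{-j}$.*

*(ii) (Hoeffding.) For $u\neq0$, $\mathbf{Pr}[|u\cdot x|\ge t\|u\|]\le2e^{-t^2/2}$.*

*(iii) (Hanson–Wright; see [19].) If $P$ is an orthogonal projection of rank $r$, then $\mathbf{Pr}[\|Px\|^2\le r/2]\le2e^{-c_0r}$, where $c_0>0$ is absolute.*

**Fact 2.3** ([2]). *Fix a distribution and a set system of VC dimension $d\ge1$. With probability at least $3/4$, a sample of size $O((d/\epsilon)\log(1/\epsilon))$ meets every set of measure greater than $\epsilon$.*

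### 2.3. Softness, and Chow's Theorem.

Let $Z$ be the polytope of Chow Vectors of bounded functions. For $z\in Z$ put
$$\varphi(z)=\max\{s(g): g\text{ bounded},\ \chi_g=z\}.$$

**Lemma 2.4.** *(i) Every $z\in Z$ is the Chow Vector of an LBF, and every LBF $g$ has $s(g)=\varphi(\chi_g)$.*

*(ii) $\varphi$ is concave, and is continuous along every segment in $Z$.*

*(iii) Bounded functions satisfy $\|g-h\|_1\le2s(\frac{g+h}2)$. In particular, if $\chi_g=\chi_h=z$ then $\|g-h\|_1\le2\varphi(z)$.*

*(iv) If $g$ is an LBF and $|h|\le1-|g|$ pointwise, then $\varphi(\chi_{g+h})\le2s(g)$.*

*Proof.* (i) Pointwise maximization shows that $g_w$ is the unique bounded maximizer of $s(g)/2+w\cdot\chi_g$. So it maximizes $s$ among functions with its Chow Vector. Conversely, the program defining $\varphi(z)$ has a smooth concave objective and linear constraints. It therefore has a Lagrange multiplier $w$, and its solution is $g_w$.

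(ii) Concavity is inherited from $s$, and upper semicontinuity follows from compactness. A concave function on a segment is also lower semicontinuous.

(iii) Since $|g-h|+|g+h|\le2$, we have $|g-h|\le2(1-|\frac{g+h}2|)\le2(1-(\frac{g+h}2)^2)$.

(iv) Both $g\pm h$ are bounded, and $\varphi(\chi_{g+h})+\varphi(\chi_{g-h})\le2\varphi(\chi_g)=2s(g)$. □

For a threshold function $f$, part (i) gives $\varphi(\chi_f)=0$, and part (iii) is then Chow's Theorem.

## 3. First ingredient: a small ball holds few distant functions.

Say that $z$ *certifies* $f$ if $z\in Z$ and every bounded $g$ with $\chi_g=z$ satisfies $\|g-f\|_1\le11m$. Sections 4–6 prove the following structural result.

**Theorem 3.1.** *Let $f,f^*$ be LBFs with Chow Vectors within $\delta$ of $\alpha$. Suppose $s(f)\le m$ and $\|f-f^*\|_1>2m$. Then there are a subspace $W$ of dimension $O(k)$ and a Borel set $Y\subset W$ such that:*

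*(a) every point of $Y$ has norm at most $2\delta$;*

*(b) $\mathrm{vol}_W(Y)\ge\delta^{\dim W}k^{-O(k)}$;*

*(c) $\alpha+y$ certifies $f$ whenever $\|y\|\le10\delta$ and $P_Wy\in Y$.*

We first deduce the packing bound.

*Proof.* (Theorem 1.5.) We may assume $|\mathcal F|\ge2$, so Theorem 3.1 gives a pair $(W_f,Y_f)$ for each $f\in\mathcal F$. Choose $D=O(k\log k)$ with $D\ge2\pi$ such that always $\dim W_f\le D$ and $\mathrm{vol}(Y_f)\ge e^{-D}\delta^{\dim W_f}$.

Let $G$ be a centered Gaussian vector in $\mathbb R^N$ with covariance $(\delta^2/D)I$. Let $\mathcal E_f$ be the event $P_{W_f}G\in Y_f$. On the ball of radius $2\delta$ in $W_f$, the density of $P_{W_f}G$ is at least $\delta^{-\dim W_f}e^{-2D}$. Hence
$$\mathbf{Pr}[\mathcal E_f]\ge e^{-3D}.$$

Suppose $\mathcal E_f$ and $\mathcal E_{f'}$ both occur, with $f\ne f'$, and put $y=P_{W_f+W_{f'}}G$. If $\|y\|\le10\delta$, then $\alpha+y$ certifies both functions. This gives $\|f-f'\|_1\le22m$, which is false. So $\|y\|>10\delta$. The variable $Q=D\|y\|^2/\delta^2$ is chi-squared with at most $2D$ degrees of freedom, so $\mathbf E e^{Q/4}\le2^D$. Therefore
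$$\mathbf{Pr}[\mathcal E_f\cap\mathcal E_{f'}]\le\mathbf{Pr}[Q>100D]\le e^{-24D}.$$
If $\mathcal F$ had $\lceil2e^{3D}\rceil$ members, inclusion–exclusion would give the union of their events probability at least $2-5e^{-18D}>1$. Thus $|\mathcal F|\le2^{O(k\log k)}$. □

## 4. Dense distributions and anticoncentration.

Call a distribution $\nu$ on $X$ *dense* if its density relative to the uniform distribution is at most $2^k$. Fix such a $\nu$, and let $V$ be the span of its support. By Fact 2.2(i), $V$ has codimension $j\le k$. Define
$$\|u\|_\nu=\mathbf E_\nu|u\cdot x|,\qquad U=\{\mathbf E_\nu[h(x)x]:|h|\le1\},\qquad\Lambda=\mathbb Z^N\cap V^\perp .$$
Then $\|\cdot\|_\nu$ is a norm on $V$, and it is the support function of the convex body $U\subset V$. Since $V$ is spanned by integer vectors, $\Lambda$ is a lattice of full rank in $V^\perp$.

### 4.1. Thin directions lie near a small subspace.

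**Lemma 4.1.** *There is a subspace $W'\subset V$ of dimension $O(k)$ such that $U$ contains every $y\in V\cap W'^\perp$ with $\|y\|\le c_1$. Here $c_1>0$ is absolute.*

*Proof.* Fix an absolute constant $0<\beta\le1/2$ so small that, for every $d$, at most $e^{c_0d/8}$ subsets of $[d]$ have size at least $(1-\beta)d$. Put $H=6/\beta$. Choose $d=O(k)$ with $2^{k+1}e^{-c_0d/8}<1/2$. If $\dim V\le d$, take $W'=V$.

Otherwise choose $u_1,\dots,u_d\in V$ with $\|u_i\|_\nu\le1$ that span a parallelepiped of maximum volume. Let $h_i$ be the distance from $u_i$ to the span $W_i$ of the other vectors. By maximality, every $u\in V$ is within distance $h_i\|u\|_\nu$ of $W_i$.

Suppose some $h_i\le H$. Take $W'=W_i$ and $c_1=1/H$. For $y$ as in the statement, we get $u\cdot y\le\|u\|_\nu$ for all $u\in V$, so $y\in U$.

It remains to rule out the case that all $h_i>H$. For $J\subset[d]$ with $|J|\ge(1-\beta)d$, let $M_J$ have rows $u_i$, $i\in J$. The negative second moment identity [22, Lemma A.4] says that the inverse squares of the singular values of $M_J$ have the same sum as the inverse squares of the distances from each row to the span of the others. This sum is less than $|J|/H^2$. So at least $|J|/2$ singular values are at least $H/\sqrt2$. Let $P_J$ project onto the span of their right singular vectors. Then $\mathrm{rank}\,P_J\ge|J|/2\ge d/4$ and $\|P_Jx\|^2\le2\|M_Jx\|^2/H^2$.

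With $\nu$-probability at least $1/2$ we have $\sum_i|u_i\cdot x|\le2d$. For such $x$, the set $J=\{i:|u_i\cdot x|\le2/\beta\}$ has size at least $(1-\beta)d$, and
$$\|P_Jx\|^2\le\frac{8|J|}{\beta^2H^2}\le\frac{|J|}4\le\frac{\mathrm{rank}\,P_J}2 .$$
By Fact 2.2(iii) and a union bound over $J$, this has $\nu$-probability at most $2^k\cdot e^{c_0d/8}\cdot2e^{-c_0d/4}<1/2$, a contradiction. □

### 4.2. Rounding small linear forms.

The next lemma is related to the results of [12, 8] on points near a hyperplane. Its proof uses a dissociated set, as in inverse Littlewood–Offord theory [21], followed by the mean-square argument of Halász and Montgomery. Put
$$\rho=1/(120k),\qquad L_0=2^{k+4}\,(120k(k+1))^{k+1}=k^{O(k)}.$$

**Lemma 4.2.** *Let $S\subset X$ have measure at least $2^{-k-1}$. Among any $L_0$ vectors $u$ satisfying $|u\cdot x|\le\rho$ on $S$, two differ by $a+e$ with $a\in\mathbb Z^N$ and $\|e\|\le1/(10\sqrt k)$.*

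*Proof.* Replace $S$ by $S\cup-S\subset\{-1,1\}^N$, which has the same density. Let $H$ be a maximal set of coordinates such that no two distinct points of $S$ agree outside $H$. Then $S$ has density at most $2^{-|H|}$, so $|H|\le k+1$.

Sort the vectors by their $H$-coordinates modulo 1 into boxes of side $\rho/(k+1)$. Some box contains $L=2^{k+4}$ vectors $u^{(1)},\dots,u^{(L)}$. Let $u$ be the difference of any two of them.

For $i\notin H$, maximality gives distinct $x,x'\in S$ that agree outside $H\cup\{i\}$, and necessarily $x_i\ne x_i'$. The inequality $|u\cdot(x-x')/2|\le2\rho$ puts $u_i$ within $2\rho$ of a $\{0,\pm1\}$-combination of the $H$-coordinates of $u$. That combination is within $\rho$ of an integer. Hence every such difference has the form $u=a+e$ with $a\in\mathbb Z^N$ and $\|e\|_\infty\le3\rho$.

Let $\lambda=10k$, so that $\lambda\rho=1/12$. On $S$, each $\exp(2\pi\mathrm i\lambda\,u^{(l)}\cdot x)$ has real part at least $1/2$. Averaging over $\{-1,1\}^N$ gives
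$$\mathbf E\Big|\sum_{l=1}^L\exp(2\pi\mathrm i\lambda\,u^{(l)}\cdot x)\Big|^2\ge2^{-k-3}L^2 .$$
The diagonal terms contribute $L=2^{-k-4}L^2$. So some off-diagonal term is at least $2^{-k-4}$; that is, some difference $a+e$ has $\prod_i\cos(2\pi\lambda e_i)\ge2^{-k-4}$. All the angles lie in $[-\pi/2,\pi/2]$, where $0\le\cos\theta\le e^{-\theta^2/2}$. Therefore $2\pi^2\lambda^2\|e\|^2\le(k+4)\ln2$, which gives $\|e\|\le\sqrt k/\lambda$. □

### 4.3. A volume bound.

Say that $\nu$ *spans robustly* if $\mathbf{Pr}_\nu[u\cdot x\ne0]\ge\gamma$ for every $u\notin V^\perp$.

**Lemma 4.3.** *If $\nu$ spans robustly and $W'\subset V$ has dimension $d=O(k)$, then*
$$\mathrm{vol}_{W'}(P_{W'}U)\ge k^{-O(k)}\det\Lambda .$$

*Proof.* Let $u_1,\dots,u_d$ be the semi-axes of the largest ellipsoid inside the unit ball of $(W',\|\cdot\|_\nu)$. They are orthogonal and have $\|u_i\|_\nu\le1$. By John's theorem the ball lies inside $\sqrt d$ times the ellipsoid, so $\sum|t_i|\le d\,\|\sum t_iu_i\|_\nu$ for all $t$.

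On $W'$, the support function of $P_{W'}U$ is $\|\cdot\|_\nu$. So $P_{W'}U$ contains the box $\{y\in W':|u_i\cdot y|\le1/d\text{ for all }i\}$, and
$$\mathrm{vol}_{W'}(P_{W'}U)\ge\prod_{i=1}^d\frac2{d\|u_i\|}.\tag{4.1}$$

Let $S$ be the set of $x$ in the support of $\nu$ with $\sum_i|u_i\cdot x|\le4d/\gamma$. By Markov's inequality, $\nu(S)\ge1-\gamma/4$. So $S$ has uniform measure at least $2^{-k-1}$. Put
$$Q=V^\perp+\Big\{\sum t_iu_i:|t_i|\le\frac{\rho\gamma}{4d}\Big\},$$
with $Q=V^\perp$ if $d=0$. Every $u\in Q$ has $|u\cdot x|\le\rho$ on $S$. By Lemma 4.2, any $L_0$ points of $Q$ include two that differ by $a+e$ as in that lemma.

We claim $a\in\Lambda$. By Fact 2.2(ii),
$$\mathbf{Pr}_\nu[|e\cdot x|\ge1/2]\le2^k\cdot2e^{-12.5k}\le\gamma/4.$$
If $x\in S$ and $|e\cdot x|<1/2$, the integer $a\cdot x$ has magnitude less than $2\rho+1/2$, so it is zero. Thus $\mathbf{Pr}_\nu[a\cdot x\ne0]\le\gamma/2$, and robust spanning gives $a\in V^\perp$.

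So a maximal 1-separated subset of the quotient $Q/\Lambda$ has fewer than $L_0$ points. The unit balls around these points cover $Q/\Lambda$. Comparing $(d+j)$-dimensional volumes gives
$$\det\Lambda\cdot\prod_{i=1}^d\frac{\rho\gamma\|u_i\|}{2d}\le L_0\,2^{d+j}.$$
Together with (4.1), this proves the lemma. □

## 5. Moving the Chow Vector out of a subspace.

Changing a function on points of $V$ moves its Chow Vector only within $V$. We obtain the other directions by changing the weights along $V^\perp$. The proof counts vertices of a hyperplane arrangement near a given point, as in Chazelle and Welzl [4], using the sampling method of Clarkson and Shor [7].

**Lemma 5.1.** *Let $V$, $j$ and $\Lambda$ be as in Section 4. Let $w\in\mathbb R^N$ and $A=\{u\in V^\perp:\|g_{w+u}-g_w\|_1\le\eta\}$. Then*
$$\mathrm{vol}_{V^\perp}\{P_{V^\perp}\chi_{g_{w+u}}:u\in A\}\ge\frac{\delta^jk^{-O(k)}}{\det\Lambda}.$$

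*Proof.* Assume $j\ge1$, and fix a basis $a_1,\dots,a_j$ of $\Lambda$. Identify $u=\sum t_ia_i$ with $t\in\mathbb R^j$. Then $u\cdot x=t\cdot a(x)$, where $a(x)=(a_1\cdot x,\dots,a_j\cdot x)\in\mathbb Z^j$. Put $F(t)=\mathbf E[g_{w+u}(x)a(x)]$. The map $y\mapsto(a_i\cdot y)_i$ multiplies volumes in $V^\perp$ by $\det\Lambda$. So it suffices to prove $\mathrm{vol}\,F(A)\ge\delta^jk^{-O(k)}$.

Outside finitely many hyperplanes, $F$ is locally affine with derivative
$$H(t)=\mathbf E\big[\mathbf 1\{|w\cdot x+t\cdot a(x)|<1\}\,a(x)a(x)^{\mathsf T}\big].$$
Suppose $F(t)=F(t')$. Then $(F(t)-F(t'))\cdot(t-t')=0$, and this is an average of nonnegative terms. So $(t-t')\cdot a(x)=0$ for every $x$ counted in $H(t)$, that is, $H(t)(t-t')=0$. Hence $F$ is injective where $H$ is nonsingular, and $\mathrm{vol}\,F(A)\ge\int_A\det H(t)\,dt$.

Draw independent pairs $(x^i,\xi_i)$ uniformly from $X\times[-1,1]$, and let $\Delta=\det(a(x^1),\dots,a(x^j))$. When $\Delta\ne0$, let $t^*$ solve $w\cdot x^i+t\cdot a(x^i)=\xi_i$ for $i\le j$. By the Cauchy–Binet formula,
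$$\det H(t)=\frac1{j!}\mathbf E\Big[\Delta^2\prod_{i\le j}\mathbf 1\{|w\cdot x^i+t\cdot a(x^i)|<1\}\Big].$$
Integrate over $A$ and change variables from $t$ to $\xi$. Since $\Delta$ is an integer,
$$\mathrm{vol}\,F(A)\ge\frac{2^j}{j!}\,\mathbf E\big[|\Delta|\,\mathbf 1\{t^*\in A\}\big]\ge\frac{2^j}{j!}\,q,\qquad q=\mathbf{Pr}[\Delta\ne0,\ t^*\in A].\tag{5.1}$$

To bound $q$, define
$$D_t=\{(x,\xi):(w\cdot x-\xi)(w\cdot x+t\cdot a(x)-\xi)<0\}.$$
This set has measure $\|g_{w+u}-g_w\|_1/2$. Its defining expression is affine in $t$, so these sets have VC dimension at most $j+1$.

Draw $r=O(k^3/\delta)$ pairs, with $r\ge8j$. By Fact 2.3, with probability at least $3/4$ every $t$ for which $D_t$ misses the sample lies in $A$. By Fact 2.2(i), each $a(x^i)$ leaves any given proper subspace of $\mathbb R^j$ with probability at least $1/2$. The expected time to span $\mathbb R^j$ is thus at most $2j$, so the $r$ vectors span with probability at least $3/4$.

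Suppose both events occur, and that no $\xi_i$ equals $w\cdot x^i$, which holds almost surely. The set of $t$ for which $D_t$ misses the sample is then a polyhedron inside $A$. It contains $0$ and no line, so it has a vertex. That vertex is the point $t^*$ determined by some $j$ of the pairs. Hence $\binom rjq\ge1/2$, and (5.1) gives $\mathrm{vol}\,F(A)\ge r^{-j}$. □

## 6. Every ambiguous function is certified by a large cylinder.

The determinant of $\Lambda$ enters Lemmas 4.3 and 5.1 with opposite exponents, and it cancels in the following proof.

*Proof.* (Theorem 3.1.) Take $C_0\ge\max(100,\,4+48/c_1)$.

**Step 1: soften $f$.** Let $h_t=(1-t)f+tf^*$. Its Chow Vector is within $\delta$ of $\alpha$. By Lemma 2.4, $\varphi(\chi_{h_0})=s(f)\le m$, while $\varphi(\chi_{h_{1/2}})\ge s(h_{1/2})>m$. So $\varphi(\chi_{h_t})=m$ for some $t\in[0,1/2]$.

Let $g=g_w$ be an LBF with $\chi_g=\chi_{h_t}$. Lemma 2.4(iii) gives $\|g-h_t\|_1\le2m$ and $\|h_t-f\|_1=\frac12\|h_{2t}-h_0\|_1\le s(h_t)\le m$. Thus
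$$s(g)=m,\qquad\|g-f\|_1\le3m,\qquad\|\chi_g-\alpha\|\le\delta.$$

**Step 2: find a distribution that spans robustly.** The function $b_0=1-|g|$ has mean in $[m/2,m]$. Start with $V=\mathbb R^N$. While some $u\notin V^\perp$ satisfies
$$\mathbf E[b_0\,\mathbf 1\{x\in V,\ u\cdot x\ne0\}]<\gamma m,$$
replace $V$ by $V\cap u^\perp$. After $k+1$ such steps we would still have $\mathbf E[b_0\mathbf 1_V]\ge m/4\ge2^{-k}$, contradicting Fact 2.2(i). So the process stops within $k$ steps.

Put $b=b_0\mathbf 1_V$ and $\mu=\mathbf Eb\in[m/4,m]$. The distribution $\nu$ with density $b/\mu$ is dense. By the stopping rule, its support spans $V$ and it spans robustly. Note that $\mu U=\{\chi_{bh}:|h|\le1\}$.

**Step 3: exhibit certifying vectors.** Let $A$ be as in Lemma 5.1. We claim:
$$\text{for each }u\in A,\text{ every vector in }\chi_{g_{w+u}}+\mu U\text{ certifies }f.\tag{6.1}$$
Such a vector is the Chow Vector of $g'=g_{w+u}+bh$ with $|h|\le1$. Since $g_{w+u}=g$ on $V$, we have $b\le1-|g_{w+u}|$. So $g'$ is bounded, and Lemma 2.4(iv) gives
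$$\varphi(\chi_{g'})\le2s(g_{w+u})\le2(m+2\eta)\le3m.$$
Every bounded function with this Chow Vector is therefore within $6m$ of $g'$. Also $\|g'-f\|_1\le m+\eta+3m\le5m$. This proves (6.1).

**Step 4: define the cylinder.** Take $W'$ from Lemma 4.1, and set
$$W=V^\perp\oplus W',\qquad Y_0=\{\chi_{g_{w+u}}+y'-\alpha:u\in A,\ y'\in\eta U\},\qquad Y=P_WY_0 .$$
The set $Y$ is a countable union of compact sets, so it is Borel.

Fact 2.1 gives $\|\chi_{g_{w+u}}-\chi_g\|\le2\eta\sqrt{2k}$ and $\|y'\|\le2\eta\sqrt k$. These sum to at most $\delta$. So points of $Y_0$ have norm at most $2\delta$, which proves (a).

Since $U\subset V$, the projection of $Y$ on $V^\perp$ is a translate of the set in Lemma 5.1. Over each of its points, the slice of $Y$ contains a translate of $\eta P_{W'}U$. By Fubini's theorem and Lemmas 5.1 and 4.3,
$$\mathrm{vol}_W(Y)\ge\frac{\delta^jk^{-O(k)}}{\det\Lambda}\cdot\eta^{\dim W'}k^{-O(k)}\det\Lambda=\delta^{\dim W}k^{-O(k)}.$$
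This is (b).

Finally, let $\|y\|\le10\delta$ and $P_Wy=P_Wy_0$ with $y_0\in Y_0$. Then $y-y_0$ lies in $W^\perp=V\cap W'^\perp$ and has norm at most $12\delta$. By Lemma 4.1, it lies in $(12\delta/c_1)U$. Since $\eta+12\delta/c_1\le m/4\le\mu$, the vector $\alpha+y$ is covered by (6.1). This is (c). □

## 7. Second ingredient: locating a function by guessed measurements.

The procedure in this section estimates various expectations by sampling. We assume for now that each estimate has its stated accuracy, and account for failures in Section 8.

**Theorem 7.1.** *There is a randomized procedure that takes $\alpha,\delta$, runs in time $\mathrm{poly}(n)\cdot2^{\mathrm{poly}(k)}$, and outputs either nothing or an LBF $g$ with $s(g)\le202\delta$ and $\|\chi_g-\alpha\|\le6\delta$. For each threshold function $f$ with $\|\chi_f-\alpha\|\le\delta$, with probability at least $2^{-\mathrm{poly}(k)}$ it outputs $g$ with $\|g-f\|_1=O(\delta)$.*

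### 7.1. Two lemmas.

Let $\psi(t)=(1+t^2)/2$ for $|t|\le1$ and $\psi(t)=|t|$ otherwise. Then $\psi(t)\ge\max(|t|,1/2)$. The convex function $\mathbf E\psi(w\cdot x)$ has gradient $\chi_{g_w}$, and
$$\mathbf E\psi(w\cdot x)=w\cdot\chi_{g_w}+s(g_w)/2.\tag{7.1}$$
For a threshold function $f$, put $\ell_f(w)=\mathbf E[\psi(w\cdot x)-f(x)\,w\cdot x]$. The integrand is nonnegative, and is at least $1/2$ wherever $f(x)\ne\mathrm{sgn}(w\cdot x)$. Thus
$$\mathrm{dist}(f,\mathrm{sgn}(w\cdot x))\le2\ell_f(w).\tag{7.2}$$

**Lemma 7.2.** *There is $B=2^{O(k^3)}$ such that every threshold function $f$ has a vector $w^*$ with $\|w^*\|\le B$ and $\ell_f(w^*)\le\delta$.*

*Proof.* By Theorem 1.2, choose $B\ge1$ so that $\|\chi_f-\chi_g\|\le1/B$ implies $\|f-g\|_1\le\delta$. Let $w^*$ minimize $\ell_f(w)+\|w\|/B$. Comparison with $w=0$ gives $\|w^*\|\le B$. For $g=g_{w^*}$, optimality gives $\|\chi_f-\chi_g\|\le1/B$ and $w^*\cdot(\chi_f-\chi_g)\ge0$. By (7.1), $\ell_f(w^*)\le s(g)/2\le\|f-g\|_1\le\delta$. □

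For a dense $\nu$ and $p\in\mathbb R^N$, define a matrix $M(\nu,p)$ with $N$ columns by stacking three blocks:

- the single row $\mathbf E_\nu[\mathrm{sgn}(p\cdot x)\,x]$;
- the matrix $M_2$ with entry $\mathbf E_\nu[x_ax_i]$ in row $a$ and column $i$;
- the matrix $M_4$ with entry $\mathbf E_\nu[x_ax_bx_cx_i]$ in row $(a,b,c)$ and column $i$.

In $M_2$ and $M_4$, entries with a repeated index are set to zero.

**Lemma 7.3.** *The matrix $M=M(\nu,p)$ has Frobenius norm $O(k^2)$. If $\|p+v\|_\nu\le\|v\|/16$, then $\|Mv\|\ge\|v\|/10$.*

*Proof.* The nonzero entries of $M_2$ and $M_4$ are Fourier coefficients of degree at most 4 of the density of $\nu$, each used $O(1)$ times. Fact 2.1 bounds these entries, and also bounds the first row.

For the second claim, scale $p$ and $v$ so that $\|v\|=1$, and suppose $\|Mv\|<1/10$. Then $\mathbf E_\nu(v\cdot x)^2=1+v^{\mathsf T}M_2v\ge0.9$. Writing $y_i=v_ix_i$, we have
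$$(v\cdot x)^4=\sum_{a,b,c,i\text{ distinct}}y_ay_by_cy_i+\sum_{a\ne i}(6-8v_a^2)\,y_ay_i+3-2\sum_iv_i^4 .$$
Hence $\mathbf E_\nu(v\cdot x)^4\le\|M_4v\|+6\|M_2v\|+3\le3.7$. By Hölder's inequality, $\|v\|_\nu\ge(0.9^3/3.7)^{1/2}>1/3$. The first entry of $Mv$ therefore has magnitude at least
$$\|p\|_\nu-\|p+v\|_\nu\ge\|v\|_\nu-2\|p+v\|_\nu>1/5,$$
a contradiction. □

### 7.2. Proof of Theorem 7.1.

Put $\kappa=\delta/(4B)$ and $\langle u\rangle=\sqrt{1+\|u\|^2}$. Let $\theta=c_2/k^4$ for a small absolute constant $c_2>0$, and let $R=\lceil2\ln B/\theta\rceil+1$.

**The procedure.** Start with $T=\{0\}$ and perform at most $R$ rounds of the following steps.

*Step 1.* Choose $y$ and $p$ independently and uniformly from the ball of radius $2B$ in $T$. Put $z=y+P_{T^\perp}\alpha$ and
$$J(w)=\mathbf E\psi(w\cdot x)-w\cdot z+\delta\langle P_{T^\perp}w\rangle+2\kappa\langle w\rangle .$$

*Step 2.* Starting at $w=0$, estimate $\nabla J(w)$ to within $\kappa^2/4$. If the estimate has norm greater than $3\kappa^2/4$, subtract half of it from $w$ and repeat. Abort after $O(\kappa^{-4})$ iterations.

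*Step 3.* Put $g=g_w$, and estimate $s(g)$ and $\chi_g$ to within $\delta$. If the first estimate is at most $201\delta$, halt. On halting, output $g$ if the second estimate is within $5\delta$ of $\alpha$.

*Step 4.* Now $\mathbf E[1-|g|]\ge s(g)/2\ge100\delta$, so the distribution $\nu$ proportional to $1-|g|$ is dense. Estimate $M(\nu,p)$ to within $1/20$ in Frobenius norm. Choose a row of the estimate with probability proportional to its squared norm, aborting if all rows are zero. Replace $T$ by the span of $T$ and this row.

The running time and the stated properties of every output follow directly from these steps.

**Analysis of one round.** Fix $f$, take $w^*$ from Lemma 7.2, and put $v=P_{T^\perp}w^*$. Call the guesses *good* if $\|y-P_T\chi_f\|\le\kappa$ and $\|p-P_Tw^*\|\le\kappa$. Since $\dim T\le R$, this has probability at least $(\kappa/2B)^{2R}$.

Suppose the guesses are good. Then $\chi_f-z$ is the sum of a vector in $T^\perp$ of norm at most $\delta$ and a vector of norm at most $\kappa$. So for all $w$,
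$$J(w)\ge\ell_f(w)+\kappa\|w\|\ge0.\tag{7.3}$$
Also $J(0)\le1$ and $\nabla J$ is 2-Lipschitz. Each iteration of Step 2 thus decreases $J$ by $\Omega(\kappa^4)$. The step ends without aborting, with $\|\nabla J(w)\|\le\kappa^2$ and $J(w)\le1$. By (7.3), $\|w\|\le1/\kappa$.

We have
$$\nabla J(w)=\chi_g-z+\delta\,\frac{P_{T^\perp}w}{\langle P_{T^\perp}w\rangle}+2\kappa\frac w{\langle w\rangle},$$
and therefore
$$\chi_f-\chi_g=e_1+e_2,\qquad e_1\in T^\perp,\quad\|e_1\|\le2\delta,\quad\|e_2\|\le4\kappa.\tag{7.4}$$
Using (7.3) and (7.1), we also get
$$\ell_f(w)\le J(w)=\frac{s(g)}2+w\cdot\nabla J(w)+\frac\delta{\langle P_{T^\perp}w\rangle}+\frac{2\kappa}{\langle w\rangle}\le\frac{s(g)}2+2\delta.\tag{7.5}$$

*Case 1: the round halts.* By (7.4), $\|\chi_g-\alpha\|\le4\delta$, so $g$ is output. By (7.2) and (7.5), $f$ is $206\delta$-close to $\mathrm{sgn}(w\cdot x)$. Also $\|g-\mathrm{sgn}(w\cdot x)\|_1\le s(g)\le202\delta$. So $\|g-f\|_1=O(\delta)$.

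*Case 2: the round reaches Step 4.* Using $\psi(t)\ge|t|$ and (7.4),
$$\mathbf E[(1-|g|)\,\psi(w^*\cdot x)]\le\ell_f(w^*)+w^*\cdot(\chi_f-\chi_g)\le2\delta(1+\|v\|).$$
Hence $\mathbf E_\nu\psi(w^*\cdot x)\le(1+\|v\|)/50$. Since $\psi\ge1/2$, we get $\|v\|\ge24$, and then $\|w^*\|_\nu\le\|v\|/48$. Consequently
$$\|p+v\|_\nu\le\|v\|/48+2^k\kappa\le\|v\|/16 .$$

By Lemma 7.3, the estimate $\hat M$ has $\|\hat Mv\|\ge\|v\|/20$ and Frobenius norm $O(k^2)$. The squared cosine of the angle between $v$ and the chosen row has expectation $\|\hat Mv\|^2/(\|\hat M\|_F^2\|v\|^2)\ge2\theta$. So it is at least $\theta$ with probability at least $\theta$. When this happens, the squared distance from $w^*$ to $T$ is multiplied by at most $1-\theta$.

**Conclusion.** After $R-1$ such decreases we have $\|v\|\le1$, so Case 2 cannot occur again with good guesses. The procedure therefore reaches Case 1 with probability at least $(\theta(\kappa/2B)^{2R})^R=2^{-\mathrm{poly}(k)}$. □

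## 8. Proof of the main theorem.

**Description of $\mathcal A$.** Run the procedure of Theorem 7.1 independently $n^2\cdot2^{\mathrm{poly}(k)}$ times. Put $m'=6C_0\delta$. Scan the outputs, estimating $L_1$ distances to within $\delta$. Keep an output if its estimated distance from each function already kept exceeds $23m'$. For each kept $g_w$, put $\mathrm{sgn}(w\cdot x)$ on the list.

**Correctness.** Suppose first that all estimates are accurate. By Chow's Theorem there are $2^{O(n^2)}$ threshold functions. A union bound shows that, with probability at least $0.995$, every threshold function $f$ with $\|\chi_f-\alpha\|\le\delta$ is within $O(\delta)$ of some output. That output is within $24m'$ of a kept $g_w$, which is within $202\delta$ of $\mathrm{sgn}(w\cdot x)$. So the list has radius $O(\delta)$.

The kept functions have softness at most $m'$, Chow Vectors within $6\delta$ of $\alpha$, and pairwise distances greater than $22m'$. Theorem 1.5, with $6\delta$ in place of $\delta$, gives the bound on the size.

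**Running time and sampling.** The algorithm estimates $\mathrm{poly}(n)2^{\mathrm{poly}(k)}$ numbers, each to accuracy $2^{-\mathrm{poly}(k)}/\mathrm{poly}(n)$. Each is the mean of an explicit function of magnitude at most 2, or a ratio of such means with denominator at least $100\delta$. By Hoeffding's inequality, $\mathrm{poly}(n)2^{\mathrm{poly}(k)}$ samples make all the estimates accurate with probability at least $0.995$. Formally, the analysis above applies to the process in which each inaccurate estimate is replaced by its exact value. That process differs from $\mathcal A$ with probability at most $0.005$. □

## 9. The size and the radius are optimal.

*Proof.* (Theorem 1.4.) (i) Let $t\ge1$ be least with $6t^{3/2}4^{-t}\le\delta$. Then $t=(\frac12+o(1))\log(1/\delta)$ and $4^t\delta\le24t^{3/2}$. For an input $x$, let $S=\{i\in[2t]:x_i=-1\}$. For $d\in\{0,\dots,t\}^t$ and $i,l\in[t]$, define
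$$a_i=2+\frac{d_i}{t+1},\qquad a_{t+l}=-2-\frac{l-1/2}{t+1},\qquad f_d(x)=\mathrm{sgn}\Big(10(|S|-2)+\sum_{i\in S}a_i\Big).$$
Each $f_d$ is a threshold function. Its value depends on $d$ only when $S=\{i,t+l\}$ with $i,l\in[t]$. In that case it is $1$ exactly when $l\le d_i$. We regard these pairs as the edges of a bipartite graph. Then $\mathrm{dist}(f_d,f_{d'})=4^{-t}\sum_i|d_i-d_i'|$.

Choose at least $(t+1)^t/(t^2+1)$ vectors $d$ with the same sum. Their graphs have equally many edges. So two of their Chow Vectors differ only in coordinates $v\in[2t]$, and there by $4\cdot4^{-t}$ times the difference in the degree of $v$. The vectors are therefore within $4t\sqrt{2t}\,4^{-t}\le\delta$ of one another. Let $\alpha$ be one of them.

Put $r=\log^{0.49}(1/\delta)$. If $f_d$ and $f_{d'}$ are $r\delta$-close to the same function, then $\sum|d_i-d_i'|\le48rt^{3/2}$. An $\ell_1$ ball of integer radius $b$ around a point of $\mathbb Z^t$ contains at most $2^t\binom{b+t}t$ integer points. So one member of a list serves at most $(O(r\sqrt t))^t$ of the chosen vectors. Hence the list has size $t^{\Omega(t)}=(1/\delta)^{\Omega(\log\log(1/\delta))}$.

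(ii) For $k<i\le n$, let $f_i(x)=1$ exactly when $x_1=\dots=x_k=x_i=1$. Then $\chi_{f_i}=\alpha+2^{-k}e_i$, where $e_i$ is the $i$th standard basis vector and $\alpha$ does not depend on $i$. Distinct $f_i$ are at distance $2^{-k-1}>\delta/4$, so no function is $\delta/8$-close to two of them. □

## 10. Applications to learning theory.

### 10.1. The sample complexity of learning with label noise.

*Proof.* (Theorem 1.6.) **Upper bound.** Let $\mathcal N$ be a maximal set of threshold functions with pairwise distances greater than $\epsilon/10$. The learner returns a member with the fewest mistakes on $M$ examples.

Let $f$ be the target, and put $\delta=\epsilon/(110C_0)$. For $r\ge\epsilon$, Fact 2.1 shows that every function $r$-close to $f$ has its Chow Vector within $4r\sqrt k$ of $\chi_f$. This ball is covered by $(12r\sqrt k/\delta)^N$ balls of radius $\delta$. By Theorem 1.5, each of these accounts for at most $2^{O(k\log k)}$ members of $\mathcal N$. Since $k=O(n)$,
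$$\log\#\{h\in\mathcal N:\mathrm{dist}(h,f)\le r\}=O(n\log(rk/\epsilon)).\tag{10.1}$$

Choose $h_0\in\mathcal N$ within $\epsilon/10$ of $f$. Let $h\in\mathcal N$ be at distance $r>\epsilon$ from $f$. On a noisy example $(x,y)$, the variable $\mathbf 1\{h(x)\ne y\}-\mathbf 1\{h_0(x)\ne y\}$ has mean at least $r/2-\epsilon/10\ge r/3$ and second moment at most $2r$. By Bernstein's inequality, $h$ makes no more mistakes than $h_0$ with probability $e^{-\Omega(Mr)}$.

Group the distances $r$ into intervals $(2^i\epsilon,2^{i+1}\epsilon]$. By (10.1), the learner fails with probability at most
$$\sum_{i\ge0}\exp\big(O(n(i+\log k))-\Omega(2^i\epsilon M)\big).$$
This is below $1/3$ for some $M=O(n\log k/\epsilon)$.

**Lower bound.** Let $q$ be a power of 2 with $2\epsilon<q\le4\epsilon$. Define $K$ by $e^{-K-4\sqrt K}=2q$. Then $K=\Theta(\log(1/\epsilon))$ and $K\le n/10$.

For $w\in[0,1]^n$, put $\zeta_w(x)=\sum_{i=1}^n(w_ix_i-\ln\cosh w_i)$. Then $e^{\zeta_w}$ is the density of a product distribution. Under that distribution, $\zeta_w$ has variance at most $\|w\|^2$ and mean
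$$I(w)=\sum_i(w_i\tanh w_i-\ln\cosh w_i)\in\big[\|w\|^2/5,\ \|w\|^2/2\big].$$
Here we used $0.4\le(\ln\cosh)''\le1$ on $[0,1]$.

Suppose $I(w)=K$. By Chebyshev's inequality, the product distribution gives probability at least $1/2$ to $|\zeta_w-K|\le4\sqrt K$. So $\{\zeta_w\ge K-4\sqrt K\}$ has uniform measure at least $q$. Let $f_w$ accept exactly the $q2^n$ inputs with largest $\zeta_w$, breaking ties by a small generic perturbation of $w$. This is a threshold function.

For two such vectors, the lower bound on $(\ln\cosh)''$ gives $\mathbf Ee^{(\zeta_w+\zeta_{w'})/2}\le e^{-\|w-w'\|^2/20}$. By Markov's inequality,
$$\mathbf{Pr}[f_w=f_{w'}=1]\le2q\,e^{8\sqrt K-\|w-w'\|^2/20}.$$
If $\|w-w'\|^2\ge200\sqrt K$, this is at most $q/2$, and then $\mathrm{dist}(f_w,f_{w'})\ge q>2\epsilon$.

For $a\in[0,1]^{\lfloor n/2\rfloor}$, take $w=\sigma\cdot(a,1,\dots,1)$, with $\sigma\in[\sqrt{2K/n},1]$ chosen so that $I(w)=K$. For a second such vector $w'$, the last coordinates give $|\sigma-\sigma'|\,\|a'\|\le\|w-w'\|$. Hence $\sigma\|a-a'\|\le2\|w-w'\|$. So the required separation holds whenever $\|a-a'\|\ge20\sqrt n\,K^{-1/4}$. By a volume comparison, there are $(\Omega(K^{1/4}))^{\lfloor n/2\rfloor}=2^{\Omega(n\log K)}$ points $a$ with this pairwise separation.

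An $\epsilon$-accurate hypothesis identifies which of the resulting functions is the target. A noisy example of any $f_w$ has Kullback–Leibler divergence $(q/2)\ln3$ from a noisy example of the constant function $-1$. Fano's inequality now gives $M=\Omega(n\log K/q)$, as required. □

### 10.2. Learning from restricted examples.

*Proof.* (Theorem 1.7.) Choose $\delta=\Theta(\epsilon)$ so that the radius in the Main Theorem is at most $\epsilon/4$. Estimate each Chow Parameter from $\lceil100N/\delta^2\rceil$ 1-RFA examples. The resulting vector $\alpha$ has $\mathbf E\|\alpha-\chi_f\|^2\le\delta^2/100$, so it is within $\delta$ of $\chi_f$ with probability at least $0.99$.

Run $\mathcal A$ to obtain a list $\mathcal L$. Return the member with the fewest mistakes on $O(\log(2|\mathcal L|)/\epsilon)$ ordinary examples. By the multiplicative Chernoff bound and a union bound, its error is at most $\epsilon$ with probability at least $0.9$. □

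### 10.3. Proper agnostic learning.

*Proof.* (Theorem 1.8.) Let $f$ be a threshold function nearest to $g$. Fact 2.1 gives $\|\chi_f-\chi_g\|=O(\mathsf{opt}\sqrt{\log(1/\mathsf{opt})})$. Estimate $\chi_g$ to within $\epsilon$, obtaining $\alpha$. Run $\mathcal A$ with each of $\delta=\epsilon,2\epsilon,4\epsilon,\dots$ below $1/4$. Return the listed function that performs best on a fresh sample, large enough to estimate all their errors to within $\epsilon$.

Unless the claimed bound is trivial, one of these runs has
$$\|\chi_f-\alpha\|\le\delta=O\big(\mathsf{opt}\sqrt{\log(1/\mathsf{opt})}+\epsilon\big).$$
With probability at least $0.99$, its list contains a function within $\mathsf{opt}+O(\delta)$ of $g$. Rescaling $\epsilon$ by a constant completes the proof. □
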